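# Reading a Tree From Distances: When Random Walks Need a Bias

Claude

*Autonomous unpublished manuscript*

## Abstract

A random-walk Transformer describes a node by walks started at it, tagging each visited node with its distance from the start. Existing reconstruction guarantees for such walks also use the knowledge of which visits hit the same node. Without that knowledge, do the distances still determine the neighborhood? This paper answers the question for trees with known root degree, and the answer turns on the walk parameters $p$ and $q$. If $p\ne q$, every locally finite tree is determined by the law of its walks, and a ball with $n$ nodes is determined by walks of length $4(n-1)$. If $p=q$, every tree with growth rate below $\sqrt2$ is determined, and this constant cannot be raised. The $D$-regular tree is then determined exactly when $D\in\{2,3,4,5,7\}$. We also show that, with a fixed rational bias and bounded degrees, recovering a ball of radius $r$ takes walk length $2^{\Theta(r)}$ and $2^{2^{\Theta(r)}}$ tokens in the worst case.

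## 1 Introduction

Random walks turn a graph into sequences that a Transformer can read. In the RWPT model of Tang and Chen [1], a root node is represented by $k$ biased walks [2] of length $\ell$. Each token carries the feature of the visited node, and its position is the shortest-path distance from the root. The design is supported by a theorem stating that these walks reconstruct a ball of radius $r$ with $\ell=\Theta(r)$. Its authors add that unbiased walks would also work, at a higher cost.

That argument recognizes a node when it is visited again. A token, however, contains a feature and no identifier. In a molecule many atoms have the same feature, and in an unattributed graph all nodes do. The distance encoding is then the only structural signal.

*We ask what this signal determines by itself.* We study trees, which are the local shape of many sparse graphs, and divide the problem into four questions:

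- **Q1:** Do biased walks determine the tree?
- **Q2:** For unbiased walks, which conditions on the tree suffice?
- **Q3:** Can unbiased walks at least recognize a regular tree?
- **Q4:** How many walks are needed, and how long must they be?

One might expect the bias to affect only the efficiency of sampling. In fact it decides whether the information is present. There is a tree whose non-root nodes all have degree 3 or 12, and on which the distance process of the unbiased walk has exactly the same law as on the 6-regular tree. Any bias, however slight, separates the two.

Our contributions are as follows:

- We prove that any bias $p\ne q$ makes every locally finite tree identifiable. The walk length needed for a ball is linear in its size, whatever lies outside it (**Q1**).
- We show that unbiased walks have a sharp identifiability threshold at growth rate $\sqrt2$, with no assumption on degrees (**Q2**).
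- We classify the regular trees that unbiased walks identify. There are five (**Q3**).
- We determine the worst-case walk length and token budget up to constants in the exponent. Each is one exponential above what suffices with identifiers (**Q4**).

## 2 Related work

Two lines of work are closest to ours.

Micali and Zhu [3] reconstruct balls from the law of *anonymous walks*, which record which steps of a walk visit the same node. Kim et al. [4] base the universality of random-walk neural networks on such records. Our walks do not record repeated visits, except to the root.

Benjamini, Kozma, Lovász, Romik and Tardos [5] observe only the times at which an unbiased walk returns to the root. They construct non-isomorphic finite trees with the same return law. Our observation is the whole distance process. It determines every finite tree, yet fails for almost every regular tree.

To our knowledge, no earlier work settles any of Q1–Q4. Appendix A discusses further work and the origin of the proof ideas.

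## 3 Methodology

### 3.1 Trees and walks

Let $T$ be a locally finite tree with root $u$ and at least one edge. Each node $v$ has a degree $d_v$, a depth $|v|$, and a feature $a(v)$ in a finite alphabet $\Sigma$. The tree is *featureless* if all features are equal. Isomorphisms preserve the root and the features. We write $S_j$ for the set of nodes of depth $j$, and $\mathcal B_{u,r}$ for the subtree of nodes of depth at most $r$.

The walk of [1, 2] starts at $X_0=u$ and first moves to a uniform neighbor. Afterwards it gives weight $1/p$ to the node it just left. Since a tree has no triangles, every other neighbor has weight $1/q$. Put
$$\gamma=q/p-1>-1,\qquad Z_v=d_v+\gamma .$$
From $v$, the walk goes back with probability $(1+\gamma)/Z_v$ and to each other neighbor with probability $1/Z_v$. It is *unbiased* if $p=q$, that is, if $\gamma=0$.

### 3.2 Records

The *record* of a walk of length $\ell$ is the sequence
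$$\big(a(X_t),\,|X_t|\big)_{t=0,\dots,\ell},$$
and $\mathcal L_\ell(T)$ denotes its law. A model that reads independent records cannot separate two trees with equal laws, whatever its size.

Records cannot always reveal the root degree, since all featureless stars rooted at their centers have the same laws. As in [5], we therefore treat the root degree as given.

## 4 Theoretical analysis

This section states the results. The proofs are in Appendix B.

**Definition 4.1.** For fixed $p$ and $q$, a tree $T$ is *identifiable* if every tree $T'$ with the same root degree and with $\mathcal L_\ell(T')=\mathcal L_\ell(T)$ for all $\ell$ is isomorphic to $T$.

**Definition 4.2.** The *growth rate* of $T$ is $\liminf_{j\to\infty}|S_j|^{1/j}$.

The first theorem says that a bias always suffices.

**Theorem 4.3.** *Let $p\neq q$, and let $\mathcal B_{u,r}\subset T$ have $n$ nodes. If $T'$ has the same root degree as $T$ and $\mathcal L_{4(n-1)}(T')=\mathcal L_{4(n-1)}(T)$, then the two balls of radius $r$ are isomorphic. In particular, every tree is identifiable.*

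Without a bias, growth becomes the obstacle.

**Theorem 4.4.** *Let $p=q$. A tree is identifiable if the walk on it is recurrent, or if $\liminf_j 2^{-j/2}|S_j|=0$. In particular, every tree of growth rate less than $\sqrt2$ is identifiable. There is a featureless tree of maximum degree 4 and growth rate exactly $\sqrt2$ that is not identifiable.*

Above the threshold, identifiability can depend on arithmetic.

**Theorem 4.5.** *Let $p=q$ and $D\ge2$. The featureless $D$-regular tree is identifiable if and only if $D\in\{2,3,4,5,7\}$. For every other $D$, continuum many pairwise non-isomorphic trees with root degree $D$ and maximum degree at most $D^3$ have the same laws as the $D$-regular tree.*

The last theorem concerns finitely many walks.

**Theorem 4.6.** *Fix $p,q>0$.*

1. *There is $c>0$ such that, for all large $r$, some two non-isomorphic featureless trees of maximum degree 3, height at most $r$ and root degree 1 have the following property. Any test that uses $k$ records of length $\ell$ and is correct on each tree with probability at least $2/3$ has*
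$$\ell\ge c\,2^{r/2}\qquad\text{and}\qquad k\ell\ge c\exp(c\,2^{r/2}).$$
2. *Suppose that $q/p\ne1$ is rational, and fix $\Sigma$ and a degree bound $d$. Given the root degree, a ball $\mathcal B_{u,r}$ with at most $n$ nodes can be recovered with probability $0.99$ from $2^{O(n)}$ records of length $4n$.*

We may take $n=d^{r+1}$. So for $d\ge3$ and a rational bias, including the choice $q/p=0.1$ of [1], the optimal length is $2^{\Theta(r)}$ and the optimal token budget $k\ell$ is $2^{2^{\Theta(r)}}$.

With identifiers, $2^{O(r)}$ walks of length $r$ suffice, because each downward path of length at most $r$ from the root is followed with probability $2^{-O(r)}$.

## 5 Examples

The examples in this section are featureless. We specify a tree by rules $d\to(e_1,\dots,e_{d-1})$, meaning that a non-root node of degree $d$ has children of the listed degrees. For any node $v$, define
$$\kappa(v)=\sum_{w\text{ child of }v}\frac1{d_vd_w}.\tag{1}$$
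This is the probability that the unbiased walk steps down from $v$ and returns at once. Lemma B.7 shows that if $\kappa$ depends only on depth, then its values determine all the unbiased laws.

### 5.1 An imitation of the 6-regular tree

Give the root six children, of degrees $3,3,12,12,12,12$, and apply
$$3\to(3,12),\qquad 12\to(3,3,3,\underbrace{12,\dots,12}_{8}).$$
Then $\kappa=1/6$ at the root and $\kappa=5/36$ elsewhere, as in the 6-regular tree. Hence the unbiased laws agree at every length.

The geometry is very different. The balls of radius 2 have 55 and 37 nodes, and the growth rates are $(9+\sqrt{61})/2\approx8.4$ and $5$. Cutting both trees at depth $\max(\ell,2)$ gives finite trees with the same $\mathcal L_\ell$. Thus no fixed length of unbiased walks determines even the ball of radius 2, among finite trees of degree at most 12.

With a bias, the probabilities of returning at step two are
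$$\frac{(1+\gamma)(6+\gamma)}{(3+\gamma)(12+\gamma)}\qquad\text{and}\qquad\frac{1+\gamma}{6+\gamma}.$$
They are equal only when $\gamma=0$.

### 5.2 A pair at the threshold

Give the root a single child, of degree 3, and use these rules.

| Depth | Rules | $\kappa$ |
|---|---|---|
| odd | $2\to(3)$; $\;3\to(4,4)$ or $3\to(3,6)$ | $1/6$ |
| even, positive | $3\to(2,2)$; $\;4\to(2,2,3)$; $\;6\to(2,2,3,3,3)$ | $1/3$ |

Let $T$ always use $3\to(4,4)$ at odd depths. Let $T'$ use $3\to(3,6)$ at depth one and $3\to(4,4)$ at later odd depths. The trees are not isomorphic, but their unbiased laws agree.

In $T$, the grandchildren of an odd-depth node of degree 2 are two nodes of degree 2. Those of an odd-depth node of degree 3 are four nodes of degree 2 and two of degree 3. By induction, depth $2i+1$ contains $i2^{i+1}$ nodes of degree 2 and $2^i$ of degree 3. So $|S_{2i+1}|=(2i+1)2^i$. As there are no leaves, $|S_j|$ is nondecreasing, and the growth rate is $\sqrt2$.

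## 6 Conclusions

Distance encoding can replace node identities on trees, provided that the walk is biased. The tendency to re-enter, or to avoid, the branch just left exposes the power sums of the branches' generating functions. An unbiased walk exposes only a weighted mixture of them, in which differences of degree can cancel. Such cancellation must continue forever, and this forces growth at rate at least $\sqrt2$.

**Limitations.** We compare trees only with trees. Some restriction is necessary: a 4-cycle and a five-node path rooted at its center have the same laws for all $p$ and $q$. In terms of the ball size $n$, the trees of Theorem 4.6 show that length $\Omega(\sqrt n)$ can be needed even at radius $O(\log n)$. We do not close the gap to $4n$ in that regime. The results concern the information in the records and say nothing about training.

**Broader impacts.** The work is theoretical. For model design, it gives a reason to keep $p\neq q$ when features repeat, and to record repeated visits when possible.

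# Appendix

## A More related work

**Other observations of a walk.** Counts of walks from one vertex fail to determine the rooted graph at some vertices of almost every tree [6]. The colors seen along a walk can determine a graph when the coloring is random and uses enough colors [7]. Our features may be adversarial or constant. Distance encodings were studied as inputs to message passing in [8], where the network also sees the edges. The stationarity and recurrence of the biased walk are treated in [9].

**Sources of the techniques.** Recursive generating functions for excursions in trees appear in [5]. The examples there use small trees in which the product of two consecutive degrees is constant, a forerunner of the weights in (1). The separation argument in Lemma B.3 is of the kind used for homomorphism counts [10]. Lemma B.7(a) is an intertwining in the sense of Rogers and Pitman [11].

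The four-subtree recursion behind Theorem 4.6(1) is due to Clifton et al. [12], and Lin [13] uses it with a symmetry argument for sampled subtree lengths. We apply it to walks and show that it also squares the total variation distance.

## B Proofs for Section 4

### B.1 Proof of Theorem 4.3

Let $\mathcal R$ be the ring of formal sums $f=f_0+f_1+\cdots$, where $f_m$ is a real homogeneous polynomial of degree $m$ in commuting variables $x_{j,a}$ ($j\ge1$, $a\in\Sigma$). Let $\operatorname{ord}f$ be the least $m$ with $f_m\neq0$, with $\operatorname{ord}0=\infty$. Then $\operatorname{ord}(fg)=\operatorname{ord}f+\operatorname{ord}g$, so $\mathcal R$ is an integral domain.

The shift $\sigma:x_{j,a}\mapsto x_{j+1,a}$ is injective and preserves order. The *top degree* of a monomial is its total degree in the variables $x_{1,a}$.

To a finite trajectory from $v$, assign the monomial with one factor $x_{|w|-|v|,\,a(w)}$ for each downward step into a node $w$. We define two series by summing probability times monomial:

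- For $v\ne u$, the series $E_v$ sums over the finite trajectories of a walk that has just entered $v$ from its parent, stopped at its first step back to that parent.
- The series $W$ sums over all trajectories from $u$ that end at $u$, including the empty one.

For any node $v$, with $w$ ranging over its children, put
$$Y_w=x_{1,a(w)}\,\sigma E_w,\qquad 
Q_v=\Big(1-\sum_{b\ge1}\gamma^{b-1}Z_v^{-b}\sum_w Y_w^b\Big)^{-1},\tag{2}$$
where $0^0=1$. Every monomial of $Y_w$ has top degree one.

**Lemma B.1.** *We have $E_v=(\gamma+Q_v)/Z_v$ for $v\neq u$, and $W=1+(Z_u/d_u)(Q_u-1)$. If $T$ and $T'$ have the same root degree and the same law $\mathcal L_{2\lambda}$, then $\operatorname{ord}(Q_u-Q_{u'})>\lambda$.*

*Proof.* A trajectory counted by $E_v$ enters children $w_1,\dots,w_m$ in turn and returns from each. The case $m=0$ contributes $(1+\gamma)/Z_v$. For $m\geq1$, the trajectories with this sequence of children contribute
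$$Z_v^{-(m+1)}\prod_{i=2}^m\big(1+\gamma\mathbf 1[w_i=w_{i-1}]\big)\prod_{i=1}^mY_{w_i}.$$
For $W$, the first factor is replaced by $d_u^{-1}Z_u^{-(m-1)}$.

Expand the middle product. Each term cuts the sequence into consecutive blocks on which the child is constant, and a block of length $b$ has weight $\gamma^{b-1}$. With first factor $Z_v^{-m}$, the sum over all sequences with $m\ge1$ is therefore $Q_v-1$. Both formulas follow.

A closed trajectory whose monomial has degree $m$ has length $2m$, and its record determines the monomial. So $\mathcal L_{2\lambda}$ determines $W$ through degree $\lambda$. ∎

Let $n_h(v)$ be the number of descendants of $v$ that lie between 1 and $h$ levels below it.

**Lemma B.2.** *Let $\gamma\ne0$. Let $v$ and $v'$ be nodes of any two trees, possibly the same tree, with equal degrees and equal numbers of children. If*
$$\operatorname{ord}(Q_v-Q_{v'})>2n_h(v),$$
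*then their subtrees, cut $h$ levels below them, are isomorphic apart from the features of $v$ and $v'$.*

*Proof.* We use induction on $h$. The claim is trivial for $h=0$, and also if $v$ has no children. For a child $w$ of $v$, put
$$\mu_w=2n_{h-1}(w)+2,\qquad U_w=\{f\in\mathcal R:\operatorname{ord}(f-Y_w)\ge\mu_w\}.$$
Then $\lambda:=2n_h(v)=\sum_w\mu_w$.

*Step 1: membership in $U_w$ determines the subtree.* Let $z$ be a child of $v$ or of $v'$ with $Y_z\in U_w$. Since $\mu_w\ge2$, the linear terms of $Y_z$ and $Y_w$ agree. The linear term of $Y_w$ is $x_{1,a(w)}(1+\gamma)/Z_w$, so $z$ and $w$ have the same feature and degree. It follows that $\operatorname{ord}(Q_z-Q_w)\ge\mu_w-1>2n_{h-1}(w)$. By induction, their subtrees cut $h-1$ levels below are isomorphic.

Now suppose that $U_w$ and $U_z$ intersect for two children of $v$ with $\mu_w\le\mu_z$. Then $Y_z\in U_w$, so $\mu_z=\mu_w$ and $U_z=U_w$. Thus these sets are pairwise equal or disjoint.

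*Step 2: two polynomials are close.* We have $\operatorname{ord}(Q_v^{-1}-Q_{v'}^{-1})>\lambda$. Extract the terms of top degree $b$ and use $\gamma\ne0$ and $Z_v=Z_{v'}$. This shows that the power sums $\sum_wY_w^b$ for $v$ and $v'$ agree through degree $\lambda$, for every $b\geq 1$. By Newton's identities, so do the coefficients of
$$F(t)=\prod_{z\text{ child of }v}(t-Y_z),\qquad F'(t)=\prod_{z'\text{ child of }v'}(t-Y_{z'}).$$

*Step 3: counting roots.* Fix a child $w$ of $v$. Adjoin a variable $s$ of degree $\mu\in\{\mu_w-1,\mu_w\}$. Order remains additive, so
$$\operatorname{ord}F(Y_w+s)=\sum_z\min\{\mu,\operatorname{ord}(Y_w-Y_z)\},\tag{3}$$
and likewise for $F'$.

The term indexed by $z$ in (3) is at most $\mu_z$. Indeed, either $\operatorname{ord}(Y_w-Y_z)<\mu_z$, or $Y_w\in U_z$, in which case $\mu\le\mu_w=\mu_z$. So (3) is at most $\lambda$. By Step 2, $F'(Y_w+s)$ has the same order as $F(Y_w+s)$.

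Subtracting the identities for the two values of $\mu$ gives
$$\#\{z:Y_z\in U_w\}=\#\{z':Y_{z'}\in U_w\}.$$
The distinct sets $U_w$ partition the children of $v$, and $v'$ has equally many children. Hence the children can be paired within these sets. Step 1 gives the required isomorphism for each pair. ∎

*Proof of Theorem 4.3.* The records show that the roots have the same feature. Apply Lemma B.1 with $\lambda=2(n-1)=2n_r(u)$, and then Lemma B.2 with $h=r$. If all laws agree, the balls are isomorphic for every $r$. Each ball admits finitely many isomorphisms, so König's lemma gives an isomorphism of the trees. ∎

### B.2 Proof of Theorem 4.4

Here $\gamma=0$. By (2) and Lemma B.1,
$$Q_v=\frac1{1-K_v},\qquad K_v=\sum_{w\text{ child of }v}\frac{x_{1,a(w)}\,\sigma Q_w}{d_vd_w}.$$
Define the *class* of $v$ to be the pair $C_v=(a(v),Q_v)$. Nodes of one class can have different degrees, which is the source of the difficulty.

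**Lemma B.3.** *For any class $C'$, the sum of $1/(d_vd_w)$ over the children $w$ of $v$ in class $C'$ is determined by $Q_v$.*

*Proof.* The series $Q_v$ determines $K_v$. For each feature $a$, it therefore determines $\sum_{a(w)=a}Q_w/(d_vd_w)$. The part of $Q_w$ of top degree $m$ is $K_w^m$. Hence the sums
$$\sum_{a(w)=a}\frac{K_w^m}{d_vd_w},\qquad m\ge0,$$
are determined. Given two nodes with the same $Q$, list the distinct values of $K_w$ among their children of feature $a$. The Vandermonde matrix of these values is invertible over the fraction field of $\mathcal R$. So each value has the same total weight at both nodes. ∎

For $v$ of class $C$, denote this sum by $\omega(C,C')$. Let $d^*(C)$ be the least degree of a non-root node of class $C$, taken over all trees. The *excess* of a non-root node is
$$\xi_v=d_v/d^*(C_v)-1\ge0.$$
Write $c(v,C')$ for the number of children of $v$ in class $C'$.

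**Lemma B.4.** *If every non-root node of $T$ has excess zero, then $T$ is identifiable.*

*Proof.* Let $T'$ have the same root degree and the same laws. Call $v\in T$ and $v'\in T'$ *matched* if they have the same depth, class and degree. The roots are matched by Lemma B.1.

For a matched pair, Lemma B.3 shows that the sum of $1/d_w$ over the children in class $C'$ is the same for both nodes. Multiplying by $d^*(C')$ gives
$$c(v,C')=\sum_{\substack{w'\text{ child of }v'\\ C_{w'}=C'}}\frac1{1+\xi_{w'}}\le c(v',C').$$
The two nodes have equally many children, so equality holds for every $C'$. Thus all children of $v'$ have excess zero, and the children can be paired into matched pairs. Repeating this level by level constructs an isomorphism. ∎

We next show that a positive excess propagates. Put
$$\rho(C,C')=d^*(C)\,d^*(C')\,\omega(C,C'),\qquad M(C,C')=\lceil\rho(C,C')\rceil .$$
Every non-root node $y$ of class $C$ satisfies
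$$\sum_{\substack{w\text{ child of }y\\ C_w=C'}}\frac1{1+\xi_w}=(1+\xi_y)\,\rho(C,C').\tag{4}$$
In particular, $c(y,C')\ge M(C,C')$.

Define $\alpha$ by $2^\alpha=9/8$. We claim that
$$M^\alpha\,\frac{M+2}{M+1}\ge\frac32\qquad\text{for all integers }M\ge1.\tag{5}$$
Equality holds at $M=1$ and $M=2$. For real $M\ge2$, the logarithmic derivative of the left side is $\alpha/M-1/((M+1)(M+2))$. This is positive because $(M+1)(M+2)\ge6M$ and $\alpha>1/6$, the latter since $(9/8)^6>2$. This proves (5).

**Lemma B.5.** *For every non-root node $v$, with $w$ ranging over its children,*
$$\sum_w\frac{\xi_w}{1+\xi_w}\ge\xi_v,\qquad 
\sum_wM(C_v,C_w)^\alpha\,\frac{\xi_w}{1+\xi_w}\ge\frac32\cdot\frac{\xi_v}{1+\xi_v}.$$

*Proof.* Write $C=C_v$ and $\xi=\xi_v$. We may assume $\xi>0$. Choose a non-root node $v^*$ of class $C$ and degree $d^*(C)$, and put
$$\Delta(C')=c(v,C')-(1+\xi)\,c(v^*,C').$$
Summing over classes gives
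$$\sum_{C'}\Delta(C')=(d_v-1)-(1+\xi)(d^*(C)-1)=\xi.$$
Call $C'$ *good* if $\Delta(C')>0$. At least one class is good.

Let $\eta(C')$ be the sum of $\xi_w/(1+\xi_w)$ over the children of $v$ in class $C'$. By (4),
$$\eta(C')=c(v,C')-(1+\xi)\rho(C,C').$$
Since $c(v^*,C')\ge\rho(C,C')$, we have $\eta(C')\ge\Delta(C')$. So the total $\eta$ of $\eta(C')$ over good classes is at least $\xi$. This proves the first inequality.

A good class occurs among the children of $v$, so it has $M(C,C')\ge1$. It also has $c(v,C')>c(v^*,C')\ge M(C,C')$. By integrality,
$$\eta(C')\ge M(C,C')+1-(1+\xi)M(C,C')=1-\xi M(C,C').$$
Let $M$ be the minimum of $M(C,C')$ over good classes. Then $\eta\ge\max\{\xi,\,1-\xi M\}$.

If $\xi\ge1/(M+1)$, then $\eta(1+\xi)/\xi\ge1+\xi\ge(M+2)/(M+1)$. Otherwise,
$$\eta\,\frac{1+\xi}{\xi}\ge\frac1\xi-M+1-\xi M\ge2-\frac M{M+1}=\frac{M+2}{M+1}.$$
The second sum in the lemma is at least $M^\alpha\eta$, so (5) finishes the proof. ∎

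Let $N_j(v)$ be the number of descendants exactly $j$ levels below $v$, with $N_0(v)=1$.

**Lemma B.6.** *If $\xi_v>0$, then the tree is transient, and $N_j(v)\ge c_v2^{j/2}$ for all $j$, with some $c_v>0$.*

*Proof.* Give each edge unit conductance. Let $\Gamma_h(y)$ be the effective conductance, within the subtree of $y$, between $y$ and its descendants $h$ levels below. The series and parallel laws give
$$\Gamma_0=\infty,\qquad \Gamma_{h+1}(y)=\sum_w\frac{\Gamma_h(w)}{1+\Gamma_h(w)},$$
where $\infty/(1+\infty)=1$. By Lemma B.5 and induction, $\Gamma_h(y)\ge\xi_y$ for all non-root $y$. So $v$ has positive effective conductance to infinity. This implies transience [14, Chapter 2].

For the growth bound, let $N_j^*(C)$ be the minimum of $N_j(y)$ over all non-root nodes $y$ of class $C$, in all trees. Each such node has at least $M(C,C')$ children of class $C'$. Therefore
$$N^*_{j+1}(C)\ge M(C,C')\,N_j^*(C').$$
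We prove by induction on $j$ that every non-root node $y$ satisfies
$$N_j(y)\,N_j^*(C_y)^\alpha\ge\Big(\frac32\Big)^j\frac{\xi_y}{1+\xi_y}.\tag{6}$$
This is clear for $j=0$. For the inductive step, sum over the children $w$ of $y$:
$$\begin{aligned}
N_{j+1}(y)\,N^*_{j+1}(C_y)^\alpha
&\ge\sum_wN_j(w)\,M(C_y,C_w)^\alpha\,N_j^*(C_w)^\alpha\\
&\ge\Big(\frac32\Big)^j\sum_wM(C_y,C_w)^\alpha\frac{\xi_w}{1+\xi_w}.
\end{aligned}$$
Lemma B.5 now gives (6) for $j+1$.

Finally, $N_j^*(C_v)\le N_j(v)$ and $3/2=2^{(1+\alpha)/2}$. So (6) yields
$$N_j(v)\ge2^{j/2}\Big(\frac{\xi_v}{1+\xi_v}\Big)^{1/(1+\alpha)}.\qquad\text{∎}$$

The next lemma justifies the examples.

**Lemma B.7.** *Let $p=q$. Let $T$ be an infinite featureless tree with $\kappa(v)=\kappa_{|v|}$ for every node $v$, for some sequence $(\kappa_j)$.*

*(a) The laws of $T$ depend only on $(\kappa_j)$.*

*(b) Any tree with the same laws also satisfies $\kappa(v)=\kappa_{|v|}$ at every node.*

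*Proof.* Let $\pi(v)$ be the product of $1/d_y$ over the proper ancestors $y$ of $v$.

(a) For a depth sequence $s$, let $\theta(s)$ be the product with one factor $\kappa_i$ for each step from depth $i+1$ to depth $i$. We claim that if $s$ ends at depth $j$, then for every $v\in S_j$,
$$\Pr(\text{the walk follows }s\text{ and ends at }v)=\theta(s)\pi(v).$$
This holds for the sequence with no steps. A downward step preserves it because $\pi(w)=\pi(v)/d_v$ for each child $w$ of $v$. An upward step preserves it because
$$\sum_{v\text{ child of }y}\pi(v)/d_v=\pi(y)\kappa(y).$$
Hence $s$ has probability $\theta(s)m_j$, where $m_j=\sum_{v\in S_j}\pi(v)$. We have $m_0=m_1=1$, and for $j\ge1$,
$$m_{j+1}=\sum_{v\in S_j}\pi(v)\Big(1-\frac1{d_v}\Big)=m_j-\kappa_{j-1}m_{j-1}.$$
So the numbers $m_j$ are also determined by $(\kappa_j)$.

(b) Consider the sequence that descends directly to depth $j$ and then makes $t$ round trips $j\to j+1\to j$. In any tree, it has probability $\sum_{v\in S_j}\pi(v)\kappa(v)^t$. In $T$, this equals $m_j\kappa_j^t$. Equality for $t=0,1,2$ gives
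$$\sum_{v\in S_j}\pi(v)\big(\kappa(v)-\kappa_j\big)^2=0$$
in the other tree. Every $\pi(v)$ is positive, so the claim follows. ∎

*Proof of Theorem 4.4.* We have $N_j(v)\le|S_{j+|v|}|$. So under either hypothesis, Lemma B.6 shows that every excess is zero, and Lemma B.4 applies. The pair in Section 5.2, together with Lemma B.7(a), proves the last assertion. ∎

### B.3 Proof of Theorem 4.5

By Lemma B.7, a featureless tree with root degree $D$ has the laws of the $D$-regular tree if and only if
$$\sum_{w\text{ child of }u}\frac1{d_w}=1,\qquad 
\sum_{w\text{ child of }v}\frac1{d_w}=\frac{d_v(D-1)}{D^2}\quad(v\ne u).\tag{7}$$

**Lemma B.8.** *If $D\in\{2,3,4,5,7\}$, only the $D$-regular tree has root degree $D$ and satisfies (7).*

*Proof.* Let $\delta$ be the least degree of a non-root node. By (7), $\delta\ge2$.

Suppose that $\delta\ge D$. Then the first equation forces all children of the root to have degree $D$. The second forces all children of a non-root node of degree $D$ to have degree $D$. So the tree is regular.

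Suppose instead that $2\le\delta<D$. A node of degree $\delta$ expresses $\delta(D-1)/D^2$ as a sum of $\delta-1$ unit fractions with denominators at least $\delta$. For $(D,\delta)=(4,2)$, this is impossible because $3/8$ is not a unit fraction.

In all other cases, $\delta(D-1)$ is coprime to the prime power $D^2$. So one of the denominators is divisible by $D^2$. It follows that $(\delta-2)/\delta+1/D^2\ge\delta(D-1)/D^2$, or equivalently,
$$(\delta-2)D^2\ge\delta\big(\delta(D-1)-1\big).$$
This fails for $\delta=2$. The remaining values are as follows.

| $(D,\delta)$ | (4,3) | (5,3) | (5,4) | (7,3) | (7,4) | (7,5) | (7,6) |
|---|---|---|---|---|---|---|---|
| left side | 16 | 25 | 50 | 49 | 98 | 147 | 196 |
| right side | 24 | 33 | 60 | 51 | 92 | 145 | 210 |

Only $(7,4)$ and $(7,5)$ survive. In each case, set aside one fraction whose denominator is divisible by 49.

For $\delta=4$, the other two fractions must have a sum in $[23/49,24/49)$. Their sum is either $1/2$ or at most $9/20$, so this is impossible.

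For $\delta=5$, the other three must have a sum in $[29/49,30/49)$. Their sum is either $3/5$ or at most $17/30$, so it must be $3/5$. This leaves $3/245$, which is not a unit fraction. ∎

**Lemma B.9.** *If $D=6$ or $D\ge8$, continuum many non-isomorphic trees with root degree $D$ and maximum degree at most $D^3$ satisfy (7).*

*Proof.* Write $e^{\times m}$ for $m$ children of degree $e$. A rule for degree $d$ is *valid* if it lists $d-1$ children whose reciprocal degrees sum to $d(D-1)/D^2$. For every integer $t\ge1$, the *standard* rule
$$tD\to\big((tD)^{\times t},\;D^{\times(tD-t-1)}\big)$$
is valid, since its reciprocal sum is $t(D-1)/D$.

We add a rule for one degree $\delta<D$ and an *alternative* rule for degree $D$.

| Case | Children for degree $\delta$ | Alternative for degree $D$ |
|---|---|---|
| $D=2\delta$, $\delta\ge3$ | $\delta,\ D^{\times(\delta-3)},\ 2D$ | $\delta,\ D^{\times(D-4)},\ (2D)^{\times2}$ |
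| $D=9$, $\delta=6$ | $6,6,9,9,27$ | $6^{\times4},\ 9,\ 27^{\times3}$ |
| $D=2\delta+1$, $\delta\ge5$ odd | $\delta^{\times(\delta-1)/2},\ 2\delta D,\ ((\delta-3)D^2)^{\times(\delta-3)/2}$ | $\delta^{\times(\delta-1)},\ D,\ (\delta^2D)^{\times\delta}$ |
| $D=2\delta+1$, $\delta\ge6$ even | $\delta^{\times(\delta-2)/2},\ D,\ \delta D,\ ((\delta-4)D^2)^{\times(\delta-4)/2}$ | $\delta^{\times(\delta-1)},\ D,\ (\delta^2D)^{\times\delta}$ |

Each list has the right length. The reciprocal sums in the middle column are $(D-1)/(2D)$ in the first row and $16/27$ in the second. In the last two rows, $D-1=2\delta$ shows that the sum is
$$\frac12-\frac1D+\frac1{2D^2}=\frac{\delta(D-1)}{D^2}.$$
The sums in the last column are all $(D-1)/D$. So every rule is valid.

Each listed degree is $\delta$ or a multiple of $D$, so the rules can be applied indefinitely. Starting from degree $D$, they produce no degree above $D^3$.

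Give the root $D$ children of degree $D$. For a set $I$ of positive integers, use the alternative rule at a node of degree $D$ exactly when its depth is in $I$. The resulting tree satisfies (7).

Both rules for degree $D$ include a child of degree $D$, so every level contains such a node. Hence $I$ can be read from the isomorphism type of the tree. ∎

*Proof of Theorem 4.5.* Combine Lemmas B.8 and B.9. ∎

### B.4 Proof of Theorem 4.6

A *branch* is a finite featureless tree whose top node is attached to a parent. An *excursion* starts when the walk enters the top node from the parent and ends when it returns to the parent. It is almost surely finite. We measure its depths relative to the top node.

Let $[X,Y]$ denote the branch whose top node has the two branches $X$ and $Y$ below it. Let $A_0$ and $B_0$ be paths with $L$ and $L+1$ nodes, where $L\geq2$. Define
$$A_{i+1}=\big[[A_i,A_i],[B_i,B_i]\big],\qquad B_{i+1}=\big[[A_i,B_i],[A_i,B_i]\big].$$
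By induction, $A_i\not\cong B_i$: each middle node of $A_{i+1}$ has two isomorphic branches, whereas neither middle node of $B_{i+1}$ does.

Let $\varepsilon_i$ be the total variation distance between the excursion records of $A_i$ and $B_i$.

**Lemma B.10.** *The laws of the first $2^i(L-1)$ steps of the two excursion records agree. If $L$ is large enough in terms of $p$ and $q$, then $\varepsilon_i\le2^{-2^i}$ for every $i$.*

*Proof.* Call the four positions holding $A_i$ or $B_i$ the *slots*. The *skeleton* of an excursion in $A_{i+1}$ or $B_{i+1}$ is obtained by replacing each excursion into a slot by the name of that slot.

The law of the skeleton does not depend on what the slots hold. Given the skeleton, the slot excursions are independent. The symmetries of the binary tree of height two preserve this law and act transitively on the slots. So, given the depth pattern of the skeleton, any specified slot entry is uniform among the four slots. In both $A_{i+1}$ and $B_{i+1}$, it enters a copy of $A_i$ with probability $1/2$.

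*Length.* For $i=0$, the first $L-1$ steps leave only nodes of degree 2, so the laws agree. Suppose that they agree for $\lambda$ steps at stage $i$.

An initial record of at most $2\lambda$ steps at stage $i+1$ splits into a skeleton pattern and slot segments, of which the last may be incomplete. Given the skeleton, its probability is a product over the segments. At most one segment has more than $\lambda$ steps, so at most one factor depends on the content of its slot. By the preceding symmetry, that factor has the same average in both branches. Thus the laws agree for $2\lambda$ steps.

*Total variation.* Write the excursion laws at stage $i$ as
$$(1-\varepsilon_i)\nu+\varepsilon_i\nu_A\qquad\text{and}\qquad(1-\varepsilon_i)\nu+\varepsilon_i\nu_B,$$
where $\nu,\nu_A,\nu_B$ are probability measures. Mark each slot entry independently with probability $\varepsilon_i$. Use $\nu$ at unmarked entries, and use $\nu_A$ or $\nu_B$ at marked entries according to the slot's content.

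Condition on the skeleton pattern and the marks. If there is no mark, the records have the same law in both branches. If there is one, the marked excursion has law $(\nu_A+\nu_B)/2$ in both, so the laws again agree.

Let $N$ be the number of slot entries and put $C=\max\{1,\mathbb E N^2\}$. This is finite and depends only on $p$ and $q$, because the skeleton is a finite Markov chain on directed edges that is absorbed almost surely. Hence
$$\varepsilon_{i+1}\le\Pr(\text{at least two marks})\le C\varepsilon_i^2.$$

It remains to bound $\varepsilon_0$. Let $t_m$ be the probability that a walk entering a chain of $m$ nodes of degree 2 leaves at the far end. Then $t_1=1/(1+q/p)$. Summing over the reflections between the first $m$ nodes and the last node gives
$$t_{m+1}=\frac{t_mt_1}{1-(1-t_m)(1-t_1)}.$$
Therefore $t_m=1/(1+mq/p)$.

The excursions in $A_0$ and $B_0$ can be coupled until they reach the $L$th node, so $\varepsilon_0\le t_{L-1}$. Choose $L$ with $Ct_{L-1}\le1/2$. Then $\varepsilon_i\le C\varepsilon_i\le2^{-2^i}$. ∎

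*Proof of Theorem 4.6.* (1) Fix $L$ as in Lemma B.10 and take $i=\lfloor(r-L-1)/2\rfloor$. Attach $A_i$ and $B_i$ to roots of degree one. The resulting trees have maximum degree 3, height at most $r$, and $O(2^r)$ nodes.

A walk of length $\ell$ is an initial part of $\ell$ independent excursions, each preceded by a forced step from the root. If $\ell\le2^i(L-1)$, the two laws are equal. For any $\ell$, the total variation distance between $k$ records is at most $k\ell\,2^{-2^i}$.

A test that is correct with probability $2/3$ on each tree requires distance at least $1/3$. Since $2^i=\Theta(2^{r/2})$, both bounds follow.

(2) All transition probabilities are integer multiples of $1/\Lambda$, for an integer $\Lambda$ depending only on $q/p$ and $d$. With $\ell=4n$, every record therefore has probability in $\Lambda^{-\ell}\mathbb Z$. There are at most $|\Sigma|(2|\Sigma|)^\ell$ records.

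By Hoeffding's inequality and a union bound, $O(\ell\Lambda^{2\ell})=2^{O(n)}$ samples estimate all these probabilities to within $\Lambda^{-\ell}/3$, with probability $0.99$. Rounding then gives $\mathcal L_\ell(T)$ exactly.

Search the finitely many trees of height at most $\ell$, maximum degree at most $d$, and the given root degree for one with this law. One exists, namely $T$ cut at depth $\ell$. By Theorem 4.3, its ball of radius $r$ is isomorphic to $\mathcal B_{u,r}$. ∎
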